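# On the computational price of closing the local-global gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The globalized sparse model of Batenkov, Romano and Elad consists of the signals whose overlapping patches are all exactly sparse in a local dictionary. We ask how much of the benefit of this model an efficient algorithm can collect, and prove worst-case lower bounds for one explicit $3\times3$ orthonormal dictionary with two atoms per patch. For signals of length $N$, the distance to the model is NP-hard to approximate within $2^{cN}$, for some $c>0$, while local pursuit followed by one projection achieves $20^N$. For denoising, we consider bounded signals near which the model is a single subspace, in Gaussian noise of level $\sigma\le c/\sqrt{\log N}$. A constrained global projection has mean squared error at most $(2+o(1))\sigma^2$ on these signals. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, for every $\epsilon>0$, every polynomial-time denoiser has worst-case error above $N^{1-\epsilon}\sigma^2$ for infinitely many $N$. The unprocessed data have error $N\sigma^2$. With one atom per patch, by contrast, the distance has a fully polynomial approximation scheme for every fixed rational dictionary.

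## 1 Introduction

### 1.1 The need for lower bounds in the local-global theory

Sparsity-based restoration is usually carried out on small overlapping patches, which are cleaned separately and then averaged [2]. This local patch averaging (LPA) ignores the agreement of neighboring patches on their overlaps. The resulting loss has motivated methods that enforce the prior on the patches of the final estimate [3], as well as the theory of convolutional sparse coding [4].

Batenkov, Romano and Elad [1] study the set of all signals that obey the local prior exactly. They show that it is a union of subspaces, and that projection onto the correct subspace can be much more accurate than LPA. They call this difference the *local-global gap*. They also prove uniqueness and stability theorems and propose two global pursuits, one of which nearly matches the oracle in their experiments. The theoretical justification of these pursuits is left open.

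One might expect a guarantee at least for a small, well-conditioned dictionary. The familiar hardness results for sparse and cosparse approximation [5, 6, 7] take a large matrix as part of the input, and so does the recent conditional lower bound in terms of the condition number [8]. The closest statistical result is due to Zhang, Wainwright and Jordan [9]. Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, they separate efficient from optimal sparse regression, using ill-conditioned designs of growing size and estimators that must return a sparse vector. Banded structure is known not to remove NP-hardness when the matrix is part of the input, although it does help on suitable random data; see [10] and its references. None of these results addresses a fixed orthonormal local dictionary, for which the pursuit in each patch is simply thresholding.

### 1.2 Content and organization of the paper

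We show that the overlaps alone make the global problem intractable in the worst case. Our dictionary is a single $3\times3$ orthogonal matrix, and the sparsity is two. We prove that:

- the best polynomial-time approximation ratio for projection onto the model is $2^{\Theta(N)}$, unless $\mathrm P=\mathrm{NP}$;
- on a class of signals where an inefficient global projection attains the oracle error for $\sigma\le c/\sqrt{\log N}$, no efficient denoiser uniformly reduces the noise energy by a factor $N^\epsilon$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Section 2 introduces the dictionary and states the results. Section 3 shows that the dependencies between neighboring supports can carry out a computation. Section 4 derives the bounds and extends the lower bounds to longer patches. Section 5 discusses their scope. Two algebraic lemmas and the algorithm for sparsity one are proved in the appendices.

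## 2 A hard orthonormal dictionary

### 2.1 Preliminaries

We use the notation of [1]. Signals $x\in\mathbb R^N$ are extended periodically, and $R_ix=(x_i,\dots,x_{i+n-1})^T$ is the $i$-th patch. For a dictionary $D$ with $n$ rows and a sparsity $s<n$, the model is
$$\mathcal M(D,s,N)=\{x\in\mathbb R^N:\ R_ix=D\alpha_i,\ \|\alpha_i\|_0\le s,\ i=1,\dots,N\}.$$

Given supports $\mathcal S=(s_1,\dots,s_N)$, let $P_{s_i}$ be the orthogonal projector onto the span of the atoms in $s_i$. Let $A_{\mathcal S}$ be the matrix that stacks the blocks $(I-P_{s_i})R_i$. The model is the union of the subspaces $\ker A_{\mathcal S}$ with all $|s_i|\le s$. When $D$ is a basis, each $x$ in the model has a unique support sequence, and we denote the corresponding subspace by $V_x$.

We observe $y=x+\sigma\zeta$ with $\zeta\sim\mathcal N(0,I)$, and put $\mathrm{MSE}(\hat x)=\mathbb E\|\hat x-x\|_2^2$. The *oracle* projects $y$ onto $V_x$ and has error $\sigma^2\dim V_x$. Distances to sets are Euclidean.

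**Definition 1.** A signal $x$ in the model is *$\rho$-isolated* if $\|x\|_\infty\le1$ and every $x'$ in the model with $\|x'-x\|_\infty\le\rho$ belongs to $V_x$.

Near an isolated signal, the oracle's subspace has no competitor.

**Definition 2.** A *denoiser of size $W$* quantizes each sample of $y$ separately, by any measurable rule. It passes the resulting bits, together with random bits, through a Boolean circuit with at most $W$ gates, inputs included. It outputs each sample of $\hat x$ as a sign bit and an encoding of its modulus. The denoiser may depend on $N$ and $\sigma$, and $\hat x$ need not belong to the model.

Families of size polynomial in $N$ include all polynomial-time algorithms that read their data to polynomially many bits.

### 2.2 The dictionary

Let
$$D_\star=[\,d_A\ d_B\ d_C\,]=\frac1{11}\begin{pmatrix}2&6&9\\6&7&-6\\9&-6&2\end{pmatrix},\qquad \mathcal M_N=\mathcal M(D_\star,2,N).$$
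This matrix is orthogonal, so its coherence and its restricted isometry constants are zero.

A patch is 2-sparse exactly when it is orthogonal to some atom. Call $v_i=(x_i,x_{i+1})^T$ the *state* at time $i$. Orthogonality of $R_ix$ to $d_A$, $d_B$ or $d_C$ means that $v_{i+1}$ equals $Av_i$, $Bv_i$ or $Cv_i$, respectively, where
$$A=\begin{pmatrix}0&1\\-2/9&-2/3\end{pmatrix},\quad B=\begin{pmatrix}0&1\\1&7/6\end{pmatrix},\quad C=\begin{pmatrix}0&1\\-9/2&3\end{pmatrix}.$$
Thus a signal in $V_x$ is determined by its first state. It follows that $\dim V_x\le2$, and the oracle error is at most $2\sigma^2$ throughout $\mathcal M_N$.

### 2.3 Main results

**Theorem 1 (Projection).**

1. Given a rational $y$, one can find in polynomial time an $\hat x\in\mathcal M_N$ with $\|y-\hat x\|_2\le20^N\operatorname{dist}(y,\mathcal M_N)$.
2. There is a constant $c>0$ such that, for rational $y\in[-1,1]^N$, it is NP-hard to distinguish between
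$$\operatorname{dist}(y,\mathcal M_N)\le2^{-cN}\qquad\text{and}\qquad\operatorname{dist}(y,\mathcal M_N)\ge c.$$

In particular, the noise-constrained pursuit problem $P^\varepsilon_{0,\infty}$ of [1], posed for given data $y$, is NP-hard. It remains so if the algorithm may enlarge $\varepsilon$ by a factor $2^{cN/2}$.

**Theorem 2 (Denoising).** There is a constant $\rho>0$ with the following property. Let $\mathcal I_N$ be the set of $\rho$-isolated signals in $\mathcal M_N$, and let $\sigma=\sigma_N$ satisfy $0<\sigma\le\rho/(8\sqrt{\log N})$.

1. Let $\hat x$ be a closest point to $y$ in $\{x'\in\mathcal M_N:\|x'-y\|_\infty\le\rho/2\}$, with $\hat x=y$ if this set is empty. Then
$$\sup_{x\in\mathcal I_N}\mathrm{MSE}(\hat x)\le(2+o(1))\sigma^2.$$
If $\sigma\le\rho/(4\sqrt N)$, the same holds for the unconstrained projection onto $\mathcal M_N$.
2. Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every $\epsilon>0$ and every family of denoisers of polynomial size,
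$$\sup_{x\in\mathcal I_N}\mathrm{MSE}(\hat x)>N^{1-\epsilon}\sigma^2\qquad\text{for infinitely many }N.$$

The estimate $\hat x=y$ has error $N\sigma^2$, so the exponent in part 2 cannot be improved. The next result shows that the parameters $s=2$, $n=3$ are the smallest for which Theorem 1(2) can hold, unless $\mathrm P=\mathrm{NP}$. It is proved in Appendix C.

**Proposition 1.** Fix a rational dictionary $D$. Given rational $y$ and $\delta\in(0,1)$, one can find $\hat x\in\mathcal M(D,1,N)$ with
$$\|y-\hat x\|_2\le(1+\delta)\operatorname{dist}(y,\mathcal M(D,1,N))$$
in time polynomial in the input size and $1/\delta$.

## 3 Support dependencies as computation

We construct a large, clearly visible signal that spells out a program. Any nearby signal in the model must follow the same recurrences, except at designated binary choices. Its small deviation from the visible signal executes the program, and periodicity tests the outcome.

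### 3.1 Words and forks

A *word* is a finite sequence of the letters $A,B,C$, applied to a state in turn. Its *product* is the matrix of the composed map. The *slope* of a nonzero state is $x_{i+1}/x_i\in\mathbb R\cup\{\infty\}$.

**Definition 3.** A step from a nonzero state is a *fork* if the patch it creates is a multiple of one atom. A word is *clean* from a state if none of its steps is a fork.

At a fork, two letters create the same patch. Reading off the atoms, the forks are
$$B,C\ \text{at slope }3;\qquad A,C\ \text{at slope }7/6;\qquad A,B\ \text{at slope }-2/3.\tag{1}$$
They lead to the slopes $3/2$, $-6/7$ and $-1/3$. Hence two consecutive steps are never both forks.

Put
$$f=(1,3/2)^T,\qquad e=(0,1)^T,\qquad\lambda=-2/9,\qquad h=13310=\varphi(11^4).$$
The following lemmas are proved in Appendices A and B.

**Lemma 1.** The products of words form a group $G$. In the basis $(f,e)$, it contains
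$$F=C^{-2}BC=\begin{pmatrix}\lambda&0\\0&1\end{pmatrix},\qquad L(t)=\begin{pmatrix}1&0\\t&1\end{pmatrix},\qquad H(\theta)=\begin{pmatrix}\theta&0\\0&\theta^{-1}\end{pmatrix}$$
for all $t\in121\,\mathbb Z[1/6]$ and all $\theta=2^{hi}3^{hj}$ with $i,j\in\mathbb Z$.

**Lemma 2.** Let $g\in G$ and $v\in Ge$. There is an $\ell_0$ such that, for every $j\ge0$, some word of length $\ell_0+8j$ has product $g$ and is clean from $v$. Moreover, a word whose product is congruent to $I$ modulo $11$ has length divisible by $8$.

### 3.2 Programs and their carriers

We use a finite set of *instructions*. The deterministic ones are

- $\mathrm{add}(a)=L(121a)$, for integers $|a|\le126$;
- $F$ and $F^{-1}$;
- $H(\theta^{\pm1})$, for $\theta\in\{3^h2^{-h},\,3^h2^{-2h}\}$.

For each of these, fix a word with that product which is clean from $e$.

The remaining instruction is the *choice*. It consists of the letter $C$, then either $B$ or $C$, and then a fixed word with product $C^{-2}$ that is clean from $C^2e=BCe$. Its product is $F$ or $I$. Since $Ce$ has slope $3$, the two options generate the same samples from $e$, and the second step is their only fork.

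All these products are congruent to $I$ modulo $11$. By Lemma 2 we may give all the instruction words one common length $\ell$.

The instructions $H$ will move a *head* along the positions $p=0,1,2,\dots$. Define
$$\gamma_p=3^{hp}\,2^{-h\lfloor p\log_23\rfloor}\in[1,2^h).$$
A move from $p$ to $p'=p\pm1$ is the instruction $H(\gamma_{p'}/\gamma_p)$. The numbers $\gamma_p$ stay bounded, but their 3-adic valuations $\nu_3(\gamma_p)=hp$ grow. This allows many equations to be stored in one bounded real number.

Between instructions, with the head at $p$, write the state as $\gamma_pr\,f+\gamma_p^{-1}u\,e$. The instructions then act on the registers $(r,u)$ as follows.

| Instruction | Effect |
|---|---|
| move | none |
| $F^{\pm1}$ | $r\leftarrow\lambda^{\pm1}r$ |
| choice | $r\leftarrow r$ or $r\leftarrow\lambda r$ |
| $\mathrm{add}(a)$ | $u\leftarrow u+121a\gamma_p^2r$ |

**Definition 4.** A *program* is a sequence of instructions whose head starts and ends at $0$. A *run* selects an option at every choice. Its total effect has the form
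$$(r,u)\mapsto(\pi r,\ u+121Tr).$$
The run is *accepting* if $\pi=1$ and $T=0$.

A program with $N/\ell$ instructions generates signals of length $N$, with $\ell$ consecutive samples belonging to each instruction. Its *carrier* $\bar x$ is the signal generated from $v_1=\kappa e$. Here $\kappa>0$ is a rational constant, small enough that $\|\bar x\|_\infty\le1/2$ for all programs. The carrier is periodic and does not depend on the run. For an accepting run, the signal $z$ generated from $v_1=f$ is periodic too. We call it the *trace* of the run.

**Lemma 3.** There is a constant $c_0\in(0,1]$ such that the following hold for every program.

1. The carrier belongs to $\mathcal M_N$, and $\operatorname{span}(\bar x,z)\subseteq\mathcal M_N$ for every trace $z$.
2. If $x\in\mathcal M_N$ and $\|x-\bar x\|_\infty\le c_0$, then $x$ is a multiple of $\bar x$, or $x\in\operatorname{span}(\bar x,z)$ for some trace $z$.
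3. If $z$ is a trace, $\eta\ne0$, and $x=\bar x+\eta z$ satisfies $\|x-\bar x\|_\infty\le c_0$, then $V_x=\operatorname{span}(\bar x,z)$.

*Proof.* Part 1 holds because these signals are periodic and follow the letters of a run.

Every patch of $\bar x$ is $\kappa/\gamma_p$ times one of finitely many vectors. Its nonzero coefficients in $D_\star$ are therefore bounded below in modulus, uniformly over programs. Choose $c_0$ so that they all exceed $\sqrt3c_0$. They then remain nonzero for every $x$ with $\|x-\bar x\|_\infty\le c_0$.

If such an $x$ lies in $\mathcal M_N$, each of its patches is orthogonal to an atom, and that atom must also be orthogonal to the corresponding patch of $\bar x$. So $x$ follows the prescribed letter at each clean step, and one of the two options at each choice. In other words, it follows a run. Write its first state as $rf+ue$. Periodicity gives $(\pi-1)r=Tr=0$. If $r=0$, then $x$ is a multiple of $\bar x$. Otherwise the run is accepting. This proves part 2.

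For part 3, we check that each patch of $x$ has exactly two nonzero coefficients. At clean steps this is inherited from $\bar x$. At a fork, the coefficient of $d_A$ is nonzero. The states of $\bar x$ and $z$ are linearly independent at all times, so the slope of $x$ differs from $3$, and its patch is not a multiple of $d_A$. Thus $V_x$ consists of the signals that follow this run, which form $\operatorname{span}(\bar x,z)$. ∎

### 3.3 Encoding many independent problems

**Definition 5.** A *system of size $k$* consists of $k$ equations
$$\sum_{i=1}^ka_{ji}\xi_i=\beta_j,\qquad j=1,\dots,k,$$
in unknowns $\xi\in\{0,1\}^k$, with integer coefficients satisfying $\sum_i|a_{ji}|+|\beta_j|\le7$.

Circuit satisfiability reduces to such systems, preserving the number of solutions. A NAND gate with inputs $\xi_1,\xi_2$ and output $\xi_3$ is expressed by
$$\xi_1+\xi_2+2\xi_3-\xi_4=2,$$
where the auxiliary bit $\xi_4$ is uniquely determined. One further equation sets the circuit's output to $1$. We can pad with equations $0=0$, and with new unknowns forced to be zero.

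To a system we associate $2k$ linear forms in $w=(w_0,\dots,w_{2k})$:
$$\phi_j(w)=w_{2j}-w_0,\qquad\phi_{k+j}(w)=9\sum_ia_{ji}(w_{2i-1}-w_0)+11\beta_jw_0,\qquad j=1,\dots,k.$$
Write $\phi_j(w)=\sum_ic_{ji}w_i$. The $c_{ji}$ are integers with $\sum_i|c_{ji}|\le126$. Suppose that
$$w_0=1,\qquad w_{2i-1}/w_{2i-2}\in\{1,\lambda\},\qquad w_{2i}/w_{2i-1}\in\{1,\lambda^{-1}\}.\tag{2}$$
Since $9(\lambda-1)=-11$, all the forms vanish exactly when
$$w_{2i}=1\ \text{ and }\ w_{2i-1}=\lambda^{\xi_i}\quad(i=1,\dots,k),\quad\text{for a solution }\xi.\tag{3}$$

**Algorithm 1 (The program for systems $E_1,\dots,E_J$ of size $k$).**

1. For $b=1,\dots,J$, append the following *block*, using the coefficients $c_{ji}$ of $E_b$. It has stages $i=0,\dots,2k$. In stage $i$:
   - if $i$ is odd, make a choice; if $i>0$ is even, make a choice and then apply $F^{-1}$;
   - for $j=1,\dots,2k$, move $k$ positions right and apply $\mathrm{add}(c_{ji})$;
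   - if $i<2k$, move $2k^2$ positions left.
2. Return the head to $0$, and pad with $\mathrm{add}(0)$ to the desired length.

Before padding there are $J(8k^3+8k^2+5k)\le21k^3J$ instructions.

**Proposition 2.** The accepting runs of this program correspond bijectively to tuples $(\xi^1,\dots,\xi^J)$ of solutions of $E_1,\dots,E_J$. For fixed $k,J,N$, the following also hold.

1. Every trace satisfies $\|z\|_\infty=O(k)$. Its samples in block $b$ depend only on $b$, $E_b$ and $\xi^b$. Its samples after the last block are fixed.
2. There are fixed positions $t(b,i)$ in block $b$ at which $\bar x$ vanishes, and at which $z\ge1$ if $\xi^b_i=0$ and $z\le-2/9$ if $\xi^b_i=1$.
3. Each sample of $\bar x$ depends on the systems through at most one coefficient $c_{ji}$, belonging to its own block.

*Proof.* Start a run with $(r,u)=(1,0)$. Let $\pi_b$ be the value of $r$ on entering block $b$, and let $\pi_bw^b_i$ be its value during the additions of stage $i$. The choices in this block correspond bijectively to the vectors $w^b$ satisfying (2).

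Set $m=2k(b-1)+j$. The additions for the $j$-th form $\phi^b_j$ of block $b$ all occur at head position $mk$. Hence
$$T=\sum_{b=1}^J\sum_{j=1}^{2k}\gamma_{mk}^2\,\pi_b\,\phi_j^b(w^b).\tag{4}$$

We claim that the nonzero terms of (4) have distinct 3-adic valuations. Each $w_i^b$ is a power of $\lambda$ with exponent between $-k$ and $k$. Therefore $18^k\phi_j^b(w^b)$ is an integer of modulus at most $126\cdot81^k<3^{4k+5}$. If it is nonzero, then
$$-2k\le\nu_3(\phi_j^b(w^b))\le2k+4.$$
Also, $|\nu_3(\pi_{b+1})-\nu_3(\pi_b)|\le2k$ and $\nu_3(\gamma_{mk}^2)=2hmk$. For nonzero terms with indices $m<m'$, the valuation of the second thus exceeds that of the first by at least
$$(2h-2)k(m'-m)-(4k+4)>0.$$

It follows that $T=0$ exactly when all the forms vanish. By (3), this means that each block encodes a solution, and then $\pi=1$ as well. This proves the bijection.

In an accepting run, $(r,u)=(1,0)$ at both ends of every block. Between instructions within a block, $|r|\le1$ and $|u|\le121\cdot4^h\cdot252k$. The samples belonging to an instruction are fixed linear functions of the state entering it. This gives part 1.

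For part 2, take the first sample after the choice in stage $2i-1$. There the carrier's state is a multiple of $e$, so its sample is zero. The trace has the value $\gamma_p\lambda^{\xi_i^b}$, with $\gamma_p\ge1$.

Finally, all instruction words have the same length, and the systems affect only the arguments of the additions. The carrier enters every instruction in the state $(\kappa/\gamma_p)e$. This gives part 3. ∎

## 4 Limits of pursuit algorithms

### 4.1 Approximate projection

We begin with the upper bound. It is attained by choosing the supports locally and projecting once, as in the projected LPA baseline of [1].

**Proposition 3.** Fix a rational dictionary $D$ and a sparsity $s$. Let $K$ be a common denominator of the entries of all projectors onto spans of at most $s$ atoms. Choose a best support for each patch of $y$, obtaining $\mathcal S$, and let $\hat x$ be the projection of $y$ onto $\ker A_{\mathcal S}$. Then
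$$\|y-\hat x\|_2\le(nK)^{N/2}\operatorname{dist}(y,\mathcal M(D,s,N)).$$

*Proof.* Let $x^*$ be a closest point of the model. Optimality of the local supports gives
$$\|A_{\mathcal S}y\|_2^2\le\sum_i\|R_i(y-x^*)\|_2^2=n\|y-x^*\|_2^2.$$
The matrix $KA_{\mathcal S}^TA_{\mathcal S}=K\sum_iR_i^T(I-P_{s_i})R_i$ is integral and positive semidefinite, with norm at most $nK$. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial, and so is at least $1$. Each nonzero eigenvalue is therefore at least $(nK)^{1-N}$. Hence
$$\|y-\hat x\|_2^2\le K(nK)^{N-1}\|A_{\mathcal S}y\|_2^2\le(nK)^N\|y-x^*\|_2^2.\qquad∎$$

*Proof of Theorem 1.* Part 1 follows from Proposition 3 with $nK=363<20^2$.

For part 2, take a system $E$ of size $k$, padded so that $k$ is large. Let $\Pi$ be its one-block program, with $m=21k^3$ instructions. Form the program consisting of $m$ copies of $F$, then $\Pi$, then $m$ copies of $F^{-1}$. Its signal length is $N=3m\ell$, and it has an accepting run exactly when $E$ is solvable.

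Define $z^0$ by generating the first third from the state $f$, setting the middle third to zero, and generating the last third from $\lambda^mf$. Then $z^0_1=1$ and $\|z^0\|_\infty=O(1)$. Put
$$y=\bar x+\eta z^0,$$
where $\eta>0$ is a rational constant with $\eta\|z^0\|_\infty\le c_0/2$. This vector lies in $[-1,1]^N$ and is computable in polynomial time.

Suppose $E$ is solvable. A trace $z$ agrees with $z^0$ outside the middle third, where its entries are $O(k|\lambda|^m)$. Since $\bar x+\eta z\in\mathcal M_N$ and $|\lambda|<1/4$,
$$\operatorname{dist}(y,\mathcal M_N)=O(k\sqrt m\,|\lambda|^m)\le4^{-m}$$
for large $k$.

Suppose $E$ is not solvable, and that some $x\in\mathcal M_N$ satisfies $\|x-y\|_2<\eta$. Then $\|x-\bar x\|_\infty\le c_0$. By Lemma 3, $x$ is a multiple of $\bar x$, so $x_1=0$. This contradicts $y_1=\eta$. Hence the distance is at least $\eta$, and $c=\min\{\eta,2/(3\ell)\}$ works. ∎

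### 4.2 Denoising

Set $\rho=c_0/2$. We first show that global projection attains the oracle error.

*Proof of Theorem 2(1).* Let $x\in\mathcal I_N$, and let $P$ be the projector onto $V_x$. Suppose that both $\|\sigma\zeta\|_\infty$ and $\|\sigma(I-P)\zeta\|_\infty$ are at most $\rho/2$. The first condition and isolation imply that the feasible set is contained in $V_x$. The second implies that it contains $Py$. Thus $\hat x=Py$.

The complementary event has probability at most $4N\exp(-t)$, where $t=\rho^2/(8\sigma^2)\ge8\log N$. In all cases,
$$\|\hat x-x\|_2^2\le2\|\hat x-y\|_2^2+2\sigma^2\|\zeta\|_2^2\le\sigma^2(4Nt+2\|\zeta\|_2^2).$$
By Cauchy–Schwarz, the complementary event contributes $O(\sigma^2N^{3/2}t\exp(-t/2))=o(\sigma^2)$ to the MSE.

The unconstrained projection satisfies $\|\hat x-x\|_2\le2\sigma\|\zeta\|_2$. If $\sigma\le\rho/(4\sqrt N)$ and $\|\zeta\|_2\le2\sqrt N$, it therefore lies in $V_x$ and equals $Py$. The event $\|\zeta\|_2>2\sqrt N$ has probability at most $\exp(-N/2)$, and again contributes $o(\sigma^2)$. ∎

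For the lower bound we place many independent problems in one signal. A good denoiser must solve most of them, although the solution of any single problem has almost no effect on the distribution of the data. Repeating a hard distribution in blocks, and combining solvers for successive distributions, follows the strategy of [9].

Let $\mathcal U_k$ be the set of systems of size $k$ with exactly one solution.

**Proposition 4.** Let $k$ be sufficiently large, let $N\ge k^4$ be a multiple of $\ell$, and let $0<\sigma\le1$. Suppose a denoiser of size $W$ has
$$\sup_{x\in\mathcal I_N}\mathrm{MSE}(\hat x)\le N\sigma^2/k^{10}.$$
Then a circuit of size $W\operatorname{poly}(k)$ solves every system in $\mathcal U_k$.

*Proof.* Fix any distribution $\mu$ on $\mathcal U_k$. Put $J=\lfloor N/(21\ell k^3)\rfloor$, and draw $E_1,\dots,E_J$ independently from $\mu$. Their program, padded to signal length $N$, has a unique trace $z$. Define
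$$x=\bar x+\eta z,\qquad\eta=\sigma/k^3.$$
For large $k$ we have $\|\eta z\|_\infty\le c_0/2$. By Lemma 3, every model signal within $\rho$ of $x$ in the maximum norm lies in $\operatorname{span}(\bar x,z)=V_x$. Also $\|x\|_\infty\le1$. Thus $x\in\mathcal I_N$.

*Reading the solutions.* Guess $\xi^b_i$ from the sign of $\hat x_{t(b,i)}$. By Proposition 2(2), a block containing a wrong guess contributes at least $(2\eta/9)^2$ to the squared error. The expected number of such blocks is at most
$$\frac{81}{4\eta^2}\cdot\frac{N\sigma^2}{k^{10}}=O(N/k^4)=O(J/k).$$
For large $k$, some fixed block $b$ is therefore read correctly with probability at least $0.9$.

*Removing one solution from the data.* Let $z'$ be $z$ with its samples in block $b$ set to zero. This block has $O(k^3)$ samples, so
$$\|\eta(z-z')\|_2=O(\eta k^{5/2})=O(\sigma k^{-1/2}).$$
Two Gaussian distributions with covariance $\sigma^2I$ and means differing by $\Delta$ have total variation distance at most $\|\Delta\|_2/(2\sigma)$. Apply this conditionally on the systems. For large $k$, the denoiser still yields $\xi^b$ with probability at least $0.8$ when given
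$$y'=\bar x+\eta z'+\sigma\zeta.$$

*Fixing the other data.* The other systems, the noise and the denoiser's random bits are independent of $E_b$. By averaging, we can fix them so that the success probability over $E_b\sim\mu$ remains at least $0.8$.

By Proposition 2, the samples of $y'$ outside block $b$ are now constants. Each sample inside it depends on at most one coefficient $c_{ji}$ of $E_b$, which takes at most $253$ values. Each quantized input bit can thus be computed from these coefficients by a table of constant size. We obtain a circuit of size $O(W)+\operatorname{poly}(k)$ that solves $E\sim\mu$ with probability at least $0.8$.

*Solving all instances.* Apply this conclusion to the uniform distribution on $\mathcal U_k$, then to the uniform distribution on the systems still unsolved, and so on. Since $\log|\mathcal U_k|=O(k^2)$, after $O(k^2)$ rounds none remain. Run all the resulting circuits, check their answers, and return a valid one. ∎

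*Proof of Theorem 2(2).* We may assume $\epsilon\le1$. Suppose a polynomial-size family has error at most $N^{1-\epsilon}\sigma^2$ on $\mathcal I_N$ for all large $N$. Proposition 4 with $N=\ell\lceil k^{10/\epsilon}\rceil$ gives polynomial-size circuits that solve all of $\mathcal U_k$.

The Valiant–Vazirani theorem [11] provides a randomized polynomial-time map on Boolean formulas with the following property. An unsatisfiable formula stays unsatisfiable, and a satisfiable one acquires exactly one solution with inverse-polynomial probability. Compose this map with the reduction in Section 3.3 and with our circuits, and check the answer. We obtain randomized polynomial-size circuits for satisfiability, with one-sided error. Repeating them and fixing the random bits [12] gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

### 4.3 Longer patches

The lower bounds persist when the fraction of active atoms is arbitrarily small.

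**Corollary 1.** For every fixed $Q\ge1$, Theorem 1(2) and Theorem 2 hold for the orthonormal dictionary $D_\star\otimes I_Q$, with $n=3Q$ and $s=2$. The constants may depend on $Q$, and $\mathcal I_N$ is restricted to isolated signals with $\dim V_x\le2$.

*Proof.* Insert $Q-1$ zeros after every sample of the carriers and traces. The dictionary splits a long patch into $Q$ interleaved triples and expands each in $D_\star$. Exactly one triple comes from the original sample positions.

For a model signal sufficiently close to the new carrier, this triple uses both available atoms whenever it corresponds to a clean step. All other samples of that long patch must then vanish. Every sample belongs to long patches corresponding to two consecutive steps, and at least one of these steps is clean. Hence all the inserted samples vanish.

Lemma 3 therefore holds for the upsampled signals, including the identification of $V_x$. The reductions apply with the signal length multiplied by $Q$. The proof of Theorem 2(1) uses only isolation and $\dim V_x\le2$. ∎

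## 5 Discussion

### 5.1 Relation to other models

Section 2.2 identifies $\mathcal M_N$ with the periodic trajectories of a switched linear system. Optimizing a switching sequence is NP-hard when the matrices are part of the input [13]. Subset sum is also NP-complete in certain fixed groups of affine maps, namely the solvable Baumslag–Solitar groups [14]. The use of scalings and additions to write numbers into a register is the mechanism of [14].

Two further ingredients were needed here. First, the clean words let the signal itself dictate the computation, although only three mutually orthogonal recurrences are available. Second, 3-adic separation lets the program length grow linearly with the number of problems, at bounded amplitude. This linear growth is what gives the exponent $1-\epsilon$.

### 5.2 Scope and further extensions

Theorem 2 covers LPA, Q-OMP and ADMM with polynomially many iterations at polynomial precision, and also learned denoisers of polynomial size. Under its complexity assumption, no condition that is satisfied by all orthonormal local dictionaries can guarantee that such a method matches the global projection on every signal.

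The results are worst-case and asymptotic, and the constants in our construction are very large. They do not conflict with the experiments in [1]. The hard signals in Theorem 2 depend on $\sigma$, and their smaller coefficient at each fork lies below the noise level. Assumptions that bound the nonzero local coefficients from below can exclude them.

The proofs also use exact sparsity and exact agreement on the overlaps, so they do not cover the approximate models suggested in [1]. We do not know whether the same bounds hold for a standard basis such as the DCT, or whether $N^{1-\epsilon}$ can be replaced by a constant multiple of $N$.

## Appendix A: Proof of Lemma 1

The eigenvalues of $A$ are $(-1\pm i)/3$, and those of $C$ are $3(1\pm i)/2$. The matrices $AB$ and $CB$ have trace zero and determinants $\lambda$ and $\lambda^{-1}$. Therefore
$$A^4=-\lambda^2I,\quad C^4=-\lambda^{-2}I,\quad(AB)^2=-\lambda I,\quad(CB)^2=-\lambda^{-1}I.\tag{5}$$
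Products of these four scalars give all of $\Lambda=\{\pm\lambda^j:j\in\mathbb Z\}$. Writing $\sim$ for equality up to a factor in $\Lambda$, we obtain
$$A^{-1}\sim A^3\sim BAB,\qquad C^{-1}\sim C^3\sim BCB,\qquad B^{-1}\sim ABA\sim CBC.\tag{6}$$
So the inverse of each letter is a product of letters, and $G$ is a group.

Direct multiplication gives, in the basis $(f,e)$,
$$C^2=\begin{pmatrix}0&3\\-27/4&0\end{pmatrix},\qquad BC=\begin{pmatrix}0&3\\3/2&0\end{pmatrix},$$
$$CB^{-1}=\begin{pmatrix}1&0\\0&\lambda^{-1}\end{pmatrix},\qquad AB^{-1}=\begin{pmatrix}1&0\\-121/54&\lambda\end{pmatrix}.$$
Hence $C^{-2}BC=F$ and $CB^{-1}AB^{-1}=L(121/12)$.

Since $F^{-1}L(t)F=L(\lambda t)$, the numbers $t$ with $L(t)\in G$ form a module over $\mathbb Z[\lambda,\lambda^{-1}]$. This ring is $\mathbb Z[1/6]$, because $1+4\lambda=1/9$ and $-4-\lambda^{-1}=1/2$. Thus $L(t)\in G$ for all $t\in121\,\mathbb Z[1/6]$.

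Let $U(t)=L(t)^T$. The identity $C^2L(t)C^{-2}=U(-4t/9)$ gives the same conclusion for $U(t)$.

Finally, let $\theta\in\{2^h,3^h\}$. By Euler's theorem, $\theta=1+121t$ with $t\in121\mathbb Z$. The standard triangular factorization gives
$$L(-t/\theta)\,U(121)\,L(t)\,U(-121/\theta)=H(\theta).$$
All four factors belong to $G$. ∎

## Appendix B: Proof of Lemma 2

The letters act on a slope $\tau$ by
$$A:\tau\mapsto-\frac23-\frac2{9\tau},\qquad B:\tau\mapsto\frac76+\frac1\tau,\qquad C:\tau\mapsto3-\frac9{2\tau}.$$
The table gives a detour for each of the six fork steps in (1). Every detour is a palindrome, so it can be read in either direction.

| Fork step | Detour | Slopes after steps 1 to 9 |
|---|---|---|
| $B$ at $3$ | $AAA\,CBC\,AAA$ | −20/27, −11/30, −2/33, 309/4, 243/206, −22/27, −13/33, −4/39, 3/2 |
| $C$ at $3$ | $ABA\,CCC\,ABA$ | −20/27, −11/60, 6/11, −21/4, 27/7, 11/6, −26/33, −4/39, 3/2 |
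| $A$ at $7/6$ | $BAB\,BAB\,BAB$ | 85/42, −66/85, −4/33, −85/12, −54/85, −11/27, −85/66, −42/85, −6/7 |
| $C$ at $7/6$ | $BCB\,BCB\,BCB$ | 85/42, 66/85, 27/11, 85/54, 12/85, 33/4, 85/66, −42/85, −6/7 |
| $A$ at $-2/3$ | $CBC\,AAA\,CBC$ | 39/4, 33/26, −6/11, −7/27, 4/21, −11/6, 60/11, 27/20, −1/3 |
| $B$ at $-2/3$ | $CCC\,ABA\,CCC$ | 39/4, 33/13, 27/22, −206/243, −4/309, 33/2, 30/11, 27/20, −1/3 |

By (6), each detour has the same product as the letter it replaces, up to a factor in $\Lambda$. For example, the second has product $\sim B^{-1}C^{-1}B^{-1}\sim C$. Each detour begins with the one letter that is not a fork at its initial slope, and it visits no fork slope afterwards. So all six are clean.

It remains to correct the scalar factor. The orbit $Ge$ contains infinitely many slopes, since it contains $U(t)e=tf+e$ for all $t\in121\mathbb Z$. A fixed word fails to be clean from only finitely many slopes, because each of its prefixes acts bijectively on slopes. We can therefore choose a slope $\tau_*$ in this orbit from which all four words in (5) are clean.

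Choose $g_1\in G$ that takes the slope of $v$ to $\tau_*$. Take a word for $g_1$ followed by a word for $gg_1^{-1}$, and replace every fork step along the path from $v$ by its detour. The new word is clean, has slope $\tau_*$ at the junction, and has product $\sim g$. Inserting words from (5) at the junction makes the product exactly $g$. Each further insertion of $A^4C^4=I$ adds eight letters.

For the last assertion, reduce modulo $11$. In the standard basis,
$$A\equiv B\equiv C\equiv\begin{pmatrix}0&1\\1&3\end{pmatrix}.$$
By (5), the fourth power of this matrix is $-I$, so its order is $8$. A word congruent to $I$ thus has length divisible by $8$. ∎

## Appendix C: Proof of Proposition 1

Let $\Delta$ be the distance from $y$ to the model. Proposition 3 detects the case $\Delta=0$, and otherwise determines $\Delta$ within a factor $2^{O(N)}$. By trying $O(N)$ powers of two and keeping the best output, we may assume that we know $\varepsilon$ with $\varepsilon\le\Delta\le2\varepsilon$. Put $\omega=\delta\varepsilon/N$.

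Let $x^*$ be a closest model signal. Link two of its nonzero samples if they lie in a common patch, and consider the connected components. Each patch meets at most one component, so the components can be rescaled independently without leaving the model.

In each component choose a sample $j$ of largest modulus. Rescale the component so that this sample moves to the nearest point of $y_j+\omega\mathbb Z$. No sample moves by more than $\omega$. The resulting model signal $x'$ therefore satisfies
$$\|x'-y\|_2\le\Delta+\omega\sqrt N\le(1+\delta)\Delta.$$

Every patch is a multiple of an atom. Hence the ratio of two linked samples belongs to the fixed finite set $\mathcal R$ of ratios of nonzero entries of $D$. Each sample of $x'$ is consequently zero or of the form
$$(y_j+a\omega)\prod_{\varrho\in\mathcal R}\varrho^{\,n_\varrho},\qquad1\le j\le N,\quad|a|\le2N/\delta+1,\quad0\le n_\varrho\le N,$$
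with integers $a$ and $n_\varrho$.

These values form an alphabet of polynomial size. The closest model signal over this alphabet can be found by enumerating its first $n-1$ samples and using dynamic programming on the most recent $n-1$ samples. It is at least as close to $y$ as $x'$. ∎
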